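\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Exact minimax risk for deconvolution of repeated measurements\\ with unknown noise}
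\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random vector is measured twice, with independent additive errors whose distributions are unknown and whose characteristic functions may vanish on open sets. For light-tailed signals, Capitao-Miniconi, Gassiat and Leh\'ericy bounded the quadratic risk of density estimation by a multiple of $(\log\log n/\log n)^{2\beta/\rho}$, and showed this order to be optimal for compactly supported signals. We determine the minimax risk up to a factor $1+o(1)$, in every dimension, for every Sobolev regularity and for every log-convex sequence of moment bounds satisfying Carleman's condition. This covers all $\rho\geq1$, as well as exponential tails and some heavier ones. When Carleman's condition fails, the class is not identifiable. A single estimator, computed at each frequency by a semidefinite program, attains the exact constant on all these classes without using their parameters.
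\end{abstract}

\section{Introduction}

In deconvolution with repeated measurements, one wishes to recover the density of a signal $X\in\Rbb^d$ from $n$ independent copies of the pair $(X+\varepsilon^{(1)},X+\varepsilon^{(2)})$, the errors being independent with unknown distributions. Kotlarski \cite{Kot67} showed that the model is identifiable when no characteristic function vanishes, and the estimators of \cite{LV98} and \cite{CK15} rest on this assumption.

Without it, the observations may carry information only about the low frequencies of the signal, and the remaining frequencies have to be extrapolated. Meister \cite{Mei07} did so for compactly supported signals and a partly known noise, and \cite{GLL22} developed the approach for unknown noise. The work closest to ours is that of Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL24}. They consider repeated measurements of a signal with Sobolev regularity $\beta$ whose Laplace transform is at most $a\exp(b\|\lambda\|^\rho)$. Their Theorem~2 bounds the integrated quadratic risk by
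\begin{equation}\label{eq:old}
C\left(\frac{\log\log n}{\log n}\right)^{2\beta/\rho},
\end{equation}
with an unspecified constant $C$. They prove a lower bound of this order for $\rho=1$ and $\beta\geq1/2$, and they ask whether signals with heavier tails are identifiable. To our knowledge, the optimality of \eqref{eq:old} has remained open for every $\rho>1$, including the sub-Gaussian case. In the related model of \cite{GLL22}, the lower bound for unbounded signals is conditional on a conjecture about orthogonal polynomials (Theorem~8 and Conjecture~10 of the arXiv version).

This paper computes the minimax risk exactly to first order, for general tails. Suppose that the moment of order $k$ of the signal is bounded by $q_1\cdots q_k$, where $(q_k)$ is any nondecreasing positive sequence. We obtain the following results.

\begin{itemize}
\item The model is identifiable under a one-sided tail condition on any one of $X$, $\varepsilon^{(1)}$, $\varepsilon^{(2)}$, see Theorem~\ref{thm:id}. In particular, every nonnegative signal is identifiable.

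\item If $\sum_k1/q_k=\infty$, the minimax risk over a Sobolev ball of squared radius $c_\beta$ is
\[
(1+o(1))\,\frac{c_\beta-c_\beta^*}{(2\pi)^d}\,h_n^{-2\beta}.
\]
Here $c_\beta^*$ is the smallest squared Sobolev norm compatible with the moment bounds, and the frequency $h_n$ is defined from $(q_k)$ in \eqref{eq:hn}. This is our main result, see Theorems~\ref{thm:adapt} and~\ref{thm:lower}. If $\sum_k1/q_k<\infty$, the class is not identifiable.

\item For the classes of \cite{CGL24}, this proves that the order \eqref{eq:old} is minimax for all $\rho\geq1$ and $\beta>0$, and gives the best constant. For exponential tails, the minimax rate is $(\log\log n)^{-2\beta}$. See Corollary~\ref{cor:examples}.

\item One estimator attains the exact constant in all these cases. It uses no information on the tails, the regularity or the noise.
\end{itemize}

Exact constants in deconvolution problems dominated by the bias were obtained in \cite{Efr97} and \cite{BT08}, for a known supersmooth noise. Our analytic tools come from weighted polynomial approximation \cite{ST97,Gan08}, which was applied to the extrapolation of entire functions in \cite{BDM19}. Quantitative polynomial approximation has recently been studied for the exponential weight in \cite{BK25} and under Carleman's condition in \cite{KW25}. Here we need trigonometric approximants with controlled coefficients, valid up to the exact critical frequency, and we construct them directly.

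Section~\ref{sec:discussion} lists some open questions, and Section~\ref{sec:proofs} contains the proofs.

\section{Setting and identifiability theorem}

We observe independent copies $Y_1,\dots,Y_n$ of
\begin{equation}\label{eq:model}
Y=\begin{pmatrix}Y^{(1)}\\Y^{(2)}\end{pmatrix}
=\begin{pmatrix}X\\X\end{pmatrix}+\begin{pmatrix}\varepsilon^{(1)}\\\varepsilon^{(2)}\end{pmatrix},
\end{equation}
where $X,\varepsilon^{(1)},\varepsilon^{(2)}$ take values in $\Rbb^d$. We write $\Qbb$ for the distribution of $\varepsilon=(\varepsilon^{(1)},\varepsilon^{(2)})$, $\Fcal[\mu](t)=\int e^{it^\top x}d\mu(x)$ for the Fourier transform of a measure or a function, and $\Phi_Z$ for the characteristic function of a random vector $Z$. The following assumption is in force throughout.

\begin{itemize}
\item[\textbf{(H1)}] $X$, $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$ are mutually independent.
\end{itemize}
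For a random vector $Z=(Z_1,\dots,Z_d)$, consider the following condition, in which $\log 0=-\infty$.
\begin{itemize}
\item[\textbf{(H2)}] For each $j$ there is a sign $s_j\in\{-1,1\}$ such that
$\displaystyle\int_1^\infty\frac{\log\Pbb(s_jZ_j>x)}{x^2}\,dx=-\infty$.
\end{itemize}
It holds when each coordinate has one tail that is exponential or lighter, whatever its other tail. No moment is required.

\begin{theorem}\label{thm:id}
Let $(X,\varepsilon)$ and $(\tilde X,\tilde\varepsilon)$ satisfy \textbf{(H1)} and give the same distribution of $Y$. Assume that at least one of $X$, $\varepsilon^{(1)}$, $\varepsilon^{(2)}$ satisfies \textbf{(H2)}. Then there is $c\in\Rbb^d$ such that $\tilde X$ is distributed as $X+c$ and $\tilde\varepsilon^{(i)}$ as $\varepsilon^{(i)}-c$, $i=1,2$.
\end{theorem}

The proof is in Section~\ref{proof:id}. Theorem~1 of \cite{CGL24} requires both $X$ and $\tilde X$ to have entire Laplace transforms of finite order. Evdokimov and White \cite{EW12} allow arbitrary zeros of the characteristic functions when one error has exponential tails, and \cite{Luo26} gives a different argument for errors with tails thinner than Gaussian. Theorem~\ref{thm:id} is a short consequence of the classical theory of measures determined by their Fourier transform on an interval, for which see \cite{Koo88,BS11,MP15}. The main work of this paper is its quantitative counterpart.

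\section{Estimation procedure}\label{sec:estimator}

Assume now that $X$ has a density $f$. Since the model is invariant under translation, a risk bound needs a convention on location. We take $\Ebb[\varepsilon^{(1)}]=0$, and we read the bounds of \cite{CGL24} with the same convention. For $n\geq3$, put
\[
\widehat\nu=\Big(4+\frac4n\sum_{\ell=1}^n\|Y^{(2)}_\ell\|\Big)^{-1},\qquad
\delta_n=\frac{e^{\sqrt{\log n}}}{\sqrt n},\qquad K_n=\lceil(\log n)^3\rceil .
\]
At low frequencies we use the estimator of Li and Vuong \cite{LV98} along rays: for $\|t\|\leq\widehat\nu$,
\[
\widetilde\Phi_n(t)=\exp\left(i\int_0^1
\frac{\sum_{\ell=1}^n t^\top Y^{(1)}_\ell\exp(ist^\top Y^{(2)}_\ell)}{\sum_{\ell=1}^n\exp(ist^\top Y^{(2)}_\ell)}\,ds\right).
\]
The denominator has modulus at least $3n/4$, by the choice of $\widehat\nu$.

We then extrapolate, using only the fact that a characteristic function is positive definite. For $t\in\Rbb^d$, consider the complex sequences $(z_j)_{|j|\leq2K_n}$ such that
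\begin{enumerate}
\item[(a)] $z_0=1$, and the matrix $(z_{j-k})_{0\leq j,k\leq2K_n}$ is Hermitian positive semidefinite;
\item[(b)] $|z_j-\widetilde\Phi_n(jt/(2K_n))|\leq\delta_n$ for all $1\leq j\leq2K_n$ with $j\|t\|/(2K_n)\leq\widehat\nu$.
\end{enumerate}
Let $\Ccal_n(t)$ be the set of values of $z_{2K_n}$ over these sequences. It is a compact convex subset of the closed unit disc. Define $\widehat\Phi_n(t)$ as its point of smallest modulus, or as $0$ if it is empty, and set
\begin{equation}\label{eq:estimator}
\widehat f_n(x)=\frac1{(2\pi)^d}\int_{\|t\|\leq\log n}e^{-it^\top x}\,\widehat\Phi_n(t)\,dt .
\end{equation}
The value $\widehat\Phi_n(t)$ solves a semidefinite program of size polylogarithmic in $n$. It is a semialgebraic, hence measurable, function of the data in (b).

No bandwidth has to be selected. Where extrapolation is possible, $\Ccal_n(t)$ is very small. Elsewhere, its point of smallest modulus does at least as well as $0$. This way of shrinking is the principle behind soft thresholding \cite{Don95}. Semidefinite constraints on noisy moments were used for Gaussian mixtures in \cite{WY20}.

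\section{Rates of convergence}

Tails are described by two sequences $B=(B_k)_{k\geq1}$ and $q=(q_k)_{k\geq1}$ of positive real numbers. We write $M_0=1$ and $M_k=q_1\cdots q_k$, and we assume from now on that
\begin{itemize}
\item[\textbf{(H3)}] $q$ is nondecreasing and $(B_k/M_k)^{1/k}\to1$.
\end{itemize}
Let $\Mcal(B)$ be the set of distributions on $\Rbb^d$ with finite moments of all orders such that
\begin{equation}\label{eq:moments}
\frac{|j|!}{j!}\,\big|\Ebb[X^j]\big|\leq B_{|j|}\qquad\text{for all }j\in\Nbb^d\setminus\{0\},
\end{equation}
in the usual multi-index notation. When $d=1$, this reads $|\Ebb[X^k]|\leq B_k$. Every nonzero $X$ with finite moments lies in such a class, with $B_k=M_k=\Ebb\|X\|_1^k$. For $\beta>0$, let
\[
I_\beta(\mu)=\int_{\Rbb^d}|\Fcal[\mu](t)|^2(1+\|t\|^2)^\beta dt,\qquad
c_\beta^*=\inf_{\mu\in\Mcal(B)}I_\beta(\mu),
\]
and let $\Psi(B,\beta,c_\beta)=\{\mu\in\Mcal(B):I_\beta(\mu)\leq c_\beta\}$. The number $c_\beta^*$ is finite, because $\Mcal(B)$ contains every distribution supported in $\{\|x\|_1\leq\inf_kB_k^{1/k}\}$. The class is empty if $c_\beta<c_\beta^*$ and, by strict convexity of $I_\beta$, has at most one element if $c_\beta=c_\beta^*$.

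The class $\Psi(\rho,S,\beta,c_\beta)$ of \cite{CGL24} is exactly $\Psi(B,\beta,c_\beta)$ for
\begin{equation}\label{eq:source}
B_k=k!\,S^kk^{-k/\rho},\qquad q_k=Se^{-1/\rho}k^{1-1/\rho}.
\end{equation}
Here \textbf{(H3)} holds because $B_k/M_k=(k!\,e^k/k^k)^{1/\rho}\in[1,e\sqrt k]$.

For $E>0$, let $\Qcal(E)$ be the set of product distributions $\Qbb$ with $\Ebb[\varepsilon^{(1)}]=0$ and $\Ebb\|\varepsilon\|^2\leq E$.

We now define the critical frequency. For $b>0$ and $m>0$, set
\begin{equation}\label{eq:NT}
N(b)=\frac2\pi\sum_{k:\,q_k<b}\arccos\frac{q_k}b\in[0,\infty],\qquad
T(m)=\int_0^\infty\frac{\min\{N(b),m\}}{b^2}\,db .
\end{equation}
Lemma~\ref{lem:T} shows that $T$ is increasing and concave, that $T(m)\leq m/q_1$, and that
\begin{equation}\label{eq:carlemansum}
\frac2\pi\sum_{k=1}^m\frac1{q_k}\leq T(m)\leq\sum_{k=1}^m\frac1{q_k}\qquad\text{for integers }m\geq1 .
\end{equation}
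Thus $T$ is unbounded exactly when Carleman's condition holds:
\begin{itemize}
\item[\textbf{(H4)}] $\sum_{k\geq1}1/q_k=\infty$.
\end{itemize}
Under \textbf{(H4)}, monotonicity gives a unique $h_n>1$ such that
\begin{equation}\label{eq:hn}
h_n=T(m_n),\qquad m_n=\frac{\log n}{2\log h_n}.
\end{equation}
We have $h_n^{m_n}=\sqrt n$ and $h_n\to\infty$, so that $q_1h_n\leq m_n=o(\log n)$.

\begin{proposition}\label{prop:char}
Assume \textbf{(H4)}. For all $\eta\in(0,1)$ and $E>0$ there are $c,C,n_0>0$ with the following property. For all $n\geq n_0$, $\Pbb_X\in\Mcal(B)$, $\Qbb\in\Qcal(E)$ and $t\in\Rbb^d$, with probability at least $1-Ce^{-2\sqrt{\log n}}$,
\[
|\widehat\Phi_n(t)-\Phi_X(t)|\leq|\Phi_X(t)|,
\]
and in addition $|\widehat\Phi_n(t)-\Phi_X(t)|\leq Ce^{-ch_n}$ if $\|t\|\leq(1-\eta)h_n$.
\end{proposition}

The proof is in Section~\ref{proof:char}.

\subsection{Upper bound}

Up to a small remainder, the risk is bounded by the energy of the signal above the critical frequency.

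\begin{theorem}\label{thm:upper}
Assume \textbf{(H4)}. For all $\eta\in(0,1)$ and $E>0$ there are $c,C,n_0>0$ such that, for all $n\geq n_0$, all $\Pbb_X\in\Mcal(B)$ with a density $f\in L_2(\Rbb^d)$ and all $\Qbb\in\Qcal(E)$,
\[
\Ebb\|\widehat f_n-f\|_2^2\leq\frac1{(2\pi)^d}\int_{\|t\|>(1-\eta)h_n}|\Phi_X(t)|^2dt
+Ce^{-ch_n}+Ce^{-\sqrt{\log n}} .
\]
\end{theorem}

\subsection{Adaptivity in the tails and the regularity}

The estimator \eqref{eq:estimator} depends on none of $B$, $q$, $\beta$, $c_\beta$, $E$. The next result therefore holds for one estimator on all classes.

\begin{theorem}\label{thm:adapt}
Assume \textbf{(H4)}. For all $\beta>0$, $c_\beta>c_\beta^*$ and $E>0$,
\[
\limsup_{n\to\infty}\ h_n^{2\beta}
\sup_{\substack{\Pbb_X\in\Psi(B,\beta,c_\beta)\\\Qbb\in\Qcal(E)}}
\Ebb\|\widehat f_n-f\|_2^2\leq\frac{c_\beta-c_\beta^*}{(2\pi)^d}.
\]
Moreover, for the classes \eqref{eq:source} with $S,\beta,c_\beta,E$ fixed, the maximum risk is bounded by \eqref{eq:old} for $n\geq n_0$, where $C$ and $n_0$ do not depend on $\rho\in[1,\infty)$.
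\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:adapt} are proved in Section~\ref{proof:upper}. For comparison, the adaptive estimator of \cite[Theorem~3]{CGL24} uses $S$, $\beta$, an upper bound on $\rho$ and a penalty constant that depends on the class.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $E>0$, $\nu>0$ and $c(\nu)\in(0,1)$. There is a noise distribution $\Qbb_0\in\Qcal(E)$, with $|\Phi_{\varepsilon^{(i)}}|\geq c(\nu)$ on $[-\nu,\nu]^d$ for $i=1,2$, such that the following holds for all $\beta>0$ and $c_\beta>c_\beta^*$ when $\Qbb=\Qbb_0$.
\begin{enumerate}
\item[(i)] Under \textbf{(H4)},
\[
\liminf_{n\to\infty}\ h_n^{2\beta}\inf_{\widehat f}\sup_{\Pbb_X\in\Psi(B,\beta,c_\beta)}
\Ebb\|\widehat f-f\|_2^2\geq\frac{c_\beta-c_\beta^*}{(2\pi)^d},
\]
where $\widehat f$ ranges over all estimators, including those that use $\Qbb_0$.
\item[(ii)] If \textbf{(H4)} fails, then $\Psi(B,\beta,c_\beta)$ contains two distributions which are not translates of each other and which give the same distribution of $Y$.
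\end{enumerate}
\end{theorem}

The proof is in Section~\ref{proof:lower}. The condition involving $c(\nu)$ is included only so that $\Qbb_0$ also belongs to the noise classes of \cite{CGL24}.

\subsection{Some examples}

For $\alpha\geq1$, let $\gamma(\alpha)=\big(\frac2\pi\int_0^{\pi/2}\sin^\alpha\theta\,d\theta\big)^{1/\alpha}$, and let $\gamma(\infty)=1$.

\begin{corollary}\label{cor:examples}
Under \textbf{(H4)}, for all $\beta>0$, $c_\beta>c_\beta^*$ and $E>0$,
\[
\inf_{\widehat f}\sup_{\substack{\Pbb_X\in\Psi(B,\beta,c_\beta)\\\Qbb\in\Qcal(E)}}
\Ebb\|\widehat f-f\|_2^2\sim\frac{c_\beta-c_\beta^*}{(2\pi)^d}\,h_n^{-2\beta}.
\]
The critical frequency behaves as follows.
\begin{enumerate}
\item[(i)] For the classes \eqref{eq:source}, with any $\rho\geq1$,
\[
h_n\sim\frac\rho S\,\gamma\Big(\frac\rho{\rho-1}\Big)\left(\frac{e\rho\log n}{2\log\log n}\right)^{1/\rho}.
\]
\item[(ii)] For exponential tails, $B_k=M_k=\sigma^kk!$, one has $h_n\sim\frac2{\pi\sigma}\log\log n$.
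\item[(iii)] For $q_k=\sigma k\log(k+1)$, one has $h_n\sim\frac2{\pi\sigma}\log\log\log n$.
\end{enumerate}
\end{corollary}

The computations are in Section~\ref{proof:cor}. When $d=\rho=1$, the frequency $h_n$ is asymptotically at least $2e^5\approx297$ times the cutoff used in \cite[Theorem~2]{CGL24}. For a suitable $\sigma$, case (ii) contains the Gamma and bilateral Gamma signals which were simulated in \cite{CGL24} but were not covered by the theory there.

\section{Discussion and perspectives}\label{sec:discussion}

For classes defined by log-convex moment bounds, Carleman's condition decides whether the signal can be recovered, and the partial sums of Carleman's series give the rate. Since the lower bound uses one fixed noise, the minimax risk is asymptotically the same as for the least favourable known noise.

Three questions are not addressed here.
\begin{itemize}
\item Theorem~\ref{thm:id} needs only one light tail, whereas our rates assume two. What is the minimax risk for nonnegative signals with a polynomial right tail?
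\item Our results concern the worst case over the noise. For an ordinary smooth noise, polynomial rates are available \cite{CK15}. Can they be reached by adding constraints at higher frequencies to $\Ccal_n(t)$?
\item The choices of $\widehat\nu$ and $\delta_n$ are made for the asymptotic analysis, and we report no simulations. How should they be calibrated at moderate sample sizes?
\end{itemize}

\section{Proofs}\label{sec:proofs}

We write $e_t(x)=e^{itx}$. For a trigonometric polynomial $p=\sum_sp_se_s$, put $\|p\|_A=\sum_s|p_s|$; this norm is submultiplicative. Let $\Pcal(m,\omega)$ be the span of the $e_{j\omega}$ with $j\in\Zbb$, $|j|\leq m$. Positive constants $c,C$ may change from line to line.

\subsection{Two preliminary lemmas}

Let $G(x)=\arccosh(\max\{|x|,1\})$. To a nondecreasing positive sequence $q$ we attach, besides $N$ and $T$, the functions
\[
V(x)=\sum_{k\geq1}\log^+\frac{|x|}{q_k}=\log\sup_{k\geq0}\frac{|x|^k}{M_k},\qquad
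a(s)=\inf\{b:N(b)\geq s\},\qquad
J(a)=\int_0^a\frac{N(b)}{b^2}\,db .
\]
The functions $V$ and $J$ may take the value $+\infty$. For $s>0$, $a(s)$ is finite, nondecreasing and at least $q_1$. The $a(s)$ are the Mhaskar--Rakhmanov--Saff numbers of $V$, see \cite{ST97}, and part (ii) below is a case of the formula of Buyarov and Rakhmanov \cite{BR99}. We include the short proofs.

\begin{lemma}\label{lem:T}
The inequalities \eqref{eq:carlemansum} hold, and
\begin{enumerate}
\item[(i)] $T(m)=\int_0^m ds/a(s)=\min_{a>0}\{m/a+J(a)\}$, the minimum being attained at $a(m)$;
\item[(ii)] $V(x)=\int_0^\infty G(x/a(s))\,ds$;
\item[(iii)] $J(a)=\frac2{\pi a}\int_0^{\pi/2}V(a\cos\alpha)\cos^{-2}\alpha\,d\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{eq:carlemansum}, integrate against $b^{-2}db$ the inequalities
\[
\frac2\pi\sum_{k\leq m,\ q_k<b}\arccos\frac{q_k}b\leq\min\{N(b),m\}\leq\#\{k\leq m:q_k<b\}.
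\]
For $F\geq0$ and $m\in(0,\infty]$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_0^m\int_{a(s)}^\infty F(b)\,db\,ds=\int_0^\infty\min\{N(b),m\}F(b)\,db .
\end{equation}
The choice $F(b)=b^{-2}$ gives the first equality in (i). The second holds because $\min\{N,m\}\leq N1_{(0,a)}+m1_{[a,\infty)}$, with equality almost everywhere when $a=a(m)$.

For (ii), let $x>0$. Apply \eqref{eq:fubini} with $m=\infty$ and $F(b)=xb^{-1}(x^2-b^2)^{-1/2}1_{b<x}$, for which $\int_a^\infty F=G(x/a)$. Since $\arccos(q_k/b)=\int_{q_k}^b(b^2-y^2)^{-1/2}dy$, each $q_k<x$ contributes to the right side the amount
\[
\frac{2x}\pi\int_{q_k}^x\int_y^x\frac{db}{b\sqrt{(b^2-y^2)(x^2-b^2)}}\,dy
=\frac{2x}\pi\int_{q_k}^x\frac\pi{2xy}\,dy=\log\frac x{q_k}.
\]
In (iii), an integration by parts shows that each $q_k<a$ contributes to either side the amount $\frac2\pi\big((q_k^{-2}-a^{-2})^{1/2}-a^{-1}\arccos(q_k/a)\big)$.
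\end{proof}

The next lemma is the reason why the estimator needs no information on the tails: nothing is assumed about the tails of $\mu'$. It is a quantitative form of the classical link between density of exponentials and uniqueness in Krein's extension problem, see \cite{BS11,MP15}.

\begin{lemma}\label{lem:transfer}
Let $\Lambda$ be a subgroup of $\Rbb$, $b>0$ and $\delta\geq0$. Let $\mu,\mu'$ be probability measures on $\Rbb$ with $|\Fcal[\mu]-\Fcal[\mu']|\leq\delta$ on $\Lambda\cap[-3b,3b]$. Let $0=t_0<\dots<t_L$, $L\geq1$, be points of $\Lambda$ with $t_k-t_{k-1}\leq b$. Suppose that $p_0=1,p_1,\dots,p_L$ are trigonometric polynomials with frequencies in $\Lambda\cap[-b,b]$ such that
\[
\|p_k-e_{t_k}\|_{L_2(\mu)}\leq\xi,\qquad\sqrt\delta\,\|p_k\|_A\leq\xi,\qquad0\leq k\leq L .
\]
Then $|\Fcal[\mu](2t_L)-\Fcal[\mu'](2t_L)|\leq13L\xi$.
\end{lemma}

\begin{proof}
We may assume $3L\xi\leq1$. Put $r_k=p_k-e_{t_k-t_{k-1}}p_{k-1}$. Then $\|r_k\|_{L_2(\mu)}\leq2\xi$, and $|r_k|^2$ has its frequencies in $\Lambda\cap[-3b,3b]$. Hence
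\[
\|r_k\|^2_{L_2(\mu')}\leq\|r_k\|^2_{L_2(\mu)}+\delta\|r_k\|_A^2\leq8\xi^2 .
\]
Since $p_k-e_{t_k}=r_k+e_{t_k-t_{k-1}}(p_{k-1}-e_{t_{k-1}})$, induction gives $\|p_L-e_{t_L}\|_{L_2(\mu')}\leq3L\xi$. Now $|p_L^2-e_{2t_L}|\leq2|p_L-e_{t_L}|+|p_L-e_{t_L}|^2$. The integral of this function is at most $9L\xi$ for $\mu'$ and at most $3\xi$ for $\mu$. Finally $|\int p_L^2\,d(\mu-\mu')|\leq\delta\|p_L\|_A^2\leq\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{proof:id}

We use the theorem of Levinson and Beurling \cite[Chapter~VII]{Koo88}: a finite complex measure $\lambda$ on $\Rbb$ is zero if $\Fcal[\lambda]$ vanishes on a nondegenerate interval and $\int_1^\infty x^{-2}\log|\lambda|((x,\infty))\,dx=-\infty$.

Let $Z$ satisfy \textbf{(H2)}, with distribution $\mu$ and marginals $\mu_j$. Let $b>0$ and $1\leq r<\infty$. If $g$ belongs to the dual of $L_r(\mu_j)$, H\"older's inequality gives $|g\mu_j|(U)\leq C\mu_j(U)^{1/r}$ for Borel sets $U$. By the theorem just quoted, applied after a reflection if $s_j=-1$, the transform $\Fcal[g\mu_j]$ vanishes on $[-b,b]$ only if $g=0$. Thus trigonometric polynomials with frequencies in $[-b,b]$ are dense in $L_r(\mu_j)$.

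Take $r=d$, form products over the coordinates and use H\"older's inequality again. For each $t\in\Rbb^d$ we obtain trigonometric polynomials with frequencies in $[-b,b]^d$ which converge to $e^{it^\top x}$ in $L_1(\mu')$, for every $\mu'$ with marginals $\mu_j$. This use of marginals follows \cite{Pet82}. It has two consequences.

First, $\Phi_Z$ is nonzero on a dense set. If it vanished on $t+[-b,b]^d$, approximating $e^{-it^\top x}$ would give $\int1\,d\mu=0$.

Second, any probability measure $\mu'$ with $\Fcal[\mu']=\Phi_Z$ on $[-3b,3b]^d$ equals $\mu$. Indeed, Lemma~\ref{lem:transfer} with $\Lambda=\Rbb$, $\delta=0$ and $\xi\to0$ shows that $\mu'$ has marginals $\mu_j$. The approximation above then gives $\Fcal[\mu']=\Phi_Z$ everywhere.

The hypothesis of the theorem reads
\begin{equation}\label{eq:id}
\Phi_X(s+t)\Phi_{\varepsilon^{(1)}}(s)\Phi_{\varepsilon^{(2)}}(t)
=\Phi_{\tilde X}(s+t)\Phi_{\tilde\varepsilon^{(1)}}(s)\Phi_{\tilde\varepsilon^{(2)}}(t).
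\end{equation}
Near the origin no factor vanishes. As in \cite{Kot67}, comparing with the cases $s=0$ and $t=0$ shows that $R=\Phi_{\tilde X}/\Phi_X$ satisfies $R(s+t)=R(s)R(t)$ there. Its continuous logarithm is locally additive, hence linear, and it is purely imaginary because $R(-t)=\overline{R(t)}$. After a translation, the three pairs of characteristic functions in \eqref{eq:id} therefore agree near the origin. The pair corresponding to the vector that satisfies \textbf{(H2)} agrees everywhere and is nonzero on a dense set. By continuity it can be cancelled from \eqref{eq:id}. Setting the argument of either remaining factor to zero identifies the other one. \qed

\subsection{Proof of Proposition \ref{prop:char}}\label{proof:char}

We must approximate $e_t$ using low frequencies only. We first do so on one interval, and then multiply approximants attached to intervals of increasing length.

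\begin{lemma}\label{lem:block}
For $\eta\in(0,1)$ there are $c,C,\kappa_0>0$ with the following property. For every integer $\ell\geq1$ and all $a>0$, $0<\omega\leq\kappa_0/a$ and $0\leq t\leq(1-\eta)\ell/a$, there is $p\in\Pcal(\ell,\omega)$ such that
\[
\|p\|_A\leq\Big(\frac9{\omega a}\Big)^\ell,\qquad
|p(x)-e^{itx}|\leq Ce^{-c\ell}e^{\ell G(x/a)}\quad\text{for all }x\in\Rbb .
\]
\end{lemma}

\begin{proof}
By scaling, take $a=1$. Choose $r\in(0,1]$ and $\kappa_0\in(0,1/4]$ such that
\[
(1-\eta)\,\frac{\sinh r}r\,(1-4\kappa_0^2)^{-1/2}\leq1-\eta/2 .
\]
The function $y\mapsto\omega^{-1}\arcsin(\omega y)$ is analytic on the disc $|y|\leq2$ and real on its real diameter, and its derivative there is bounded by $(1-4\kappa_0^2)^{-1/2}$. Put $F(y)=\exp(it\omega^{-1}\arcsin(\omega y))$. For $0\leq s\leq r$, the filled ellipse $\{\cosh w:|\operatorname{Re}w|\leq s\}$ lies in this disc and in the strip $|\operatorname{Im}y|\leq\sinh s$. Hence $|F|\leq e^{(1-\eta/2)\ell s}$ on it. By Cauchy's estimate, the expansion $F=\sum_kc_kP_k$ in the Chebyshev polynomials $P_k(\cos\theta)=\cos k\theta$ satisfies
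\begin{equation}\label{eq:cheb}
|c_k|\leq2e^{(1-\eta/2)\ell s-ks},\qquad0\leq s\leq r .
\end{equation}
Let $y(x)=\omega^{-1}\sin(\omega x)$ and $p(x)=\sum_{k\leq\ell}c_kP_k(y(x))$. The recurrence $P_{k+1}=2yP_k-P_{k-1}$ gives $\|P_k\circ y\|_A\leq(3/\omega)^k$. Since $|c_k|\leq2$, the bound on $\|p\|_A$ follows. Also $|y(x)|\leq|x|$, so that $|P_k(y(x))|\leq e^{kG(x)}$.

If $G(x)\leq r/2$, then $|\omega x|<\pi/2$ and $F(y(x))=e^{itx}$. Using \eqref{eq:cheb} with $s=r$,
\[
|p(x)-e^{itx}|\leq\sum_{k>\ell}|c_k|e^{kG(x)}\leq2e^{-\eta\ell r/2}e^{\ell G(x)}\sum_{j\geq1}e^{-jr/2}.
\]
If $G(x)>r/2$, then \eqref{eq:cheb} with $s=r/2$ gives $|p(x)|\leq2(\ell+1)e^{-\eta\ell r/4}e^{\ell G(x)}$, while $|e^{itx}|\leq e^{-\ell r/2}e^{\ell G(x)}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $q$ be a nondecreasing positive sequence and $\eta\in(0,1)$. There are $c,C>0$, depending only on $\eta$ and on a lower bound for $q_1$, with the following property. If $T(m)\geq C$, $0<\omega\leq1/m$ and $0\leq t\leq(1-\eta)T(m)$, there is $p\in\Pcal(m,\omega)$ such that
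\[
\|p\|_A\leq\Big(1+\frac{9T(m)}{m\omega}\Big)^m,\qquad
|p(x)-e^{itx}|\leq Ce^{-cT(m)}e^{V(x)}\quad\text{for all }x\in\Rbb .
\]
\end{lemma}

\begin{proof}
Write $T=T(m)$. It suffices to treat $t\leq(1-6\eta)T$ with $\eta<1/6$. Let $s_i=\eta q_1T(1+\eta)^i$ for $i\geq0$. For the indices $i\geq1$ with $s_i\leq m$, put $\ell_i=\lfloor s_i-s_{i-1}\rfloor$ and $a_i=a(s_i)$. Since $a(\cdot)$ is nondecreasing, Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:blocks}
\sum_i\ell_i\leq m,\qquad\sum_i\frac{\ell_i}{a_i}\leq T,\qquad\sum_i\ell_iG(x/a_i)\leq V(x).
\end{equation}
For large $T$ we have $\ell_i\geq cTi$ and $\ell_i\geq(1-2\eta)(s_{i+1}-s_i)$. Therefore
\[
\sum_i\frac{\ell_i}{a_i}\geq(1-2\eta)\int_{s_1}^m\frac{ds}{a(s)}
\geq(1-2\eta)\Big(T-\frac{s_1}{q_1}\Big)\geq(1-4\eta)T .
\]
Delete the indices with $a_i>\kappa_0m$, where $\kappa_0$ comes from Lemma~\ref{lem:block}. This lowers the last sum by at most $1/\kappa_0$, which is at most $\eta T$ for large $T$. We can then write $t=\sum_it_i$ over the remaining indices, with $0\leq t_i\leq(1-\eta)\ell_i/a_i$. For these indices $\omega\leq\kappa_0/a_i$.

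Let $p_i$ be given by Lemma~\ref{lem:block} for $(\ell_i,a_i,\omega,t_i)$, and let $p=\prod_ip_i\in\Pcal(m,\omega)$. Expanding the product and using \eqref{eq:blocks},
\begin{align*}
|p(x)-e^{itx}|&\leq\prod_i\big(1+Ce^{-c\ell_i}e^{\ell_iG(x/a_i)}\big)-1\\
&\leq\Big(\prod_i(1+Ce^{-c\ell_i})-1\Big)e^{V(x)}\leq Ce^{-cT}e^{V(x)}.
\end{align*}
The inequality of arithmetic and geometric means, with weights $\ell_i/m$ and $1-\sum_i\ell_i/m$, gives
\[
\|p\|_A^{1/m}\leq\prod_i\Big(\frac9{\omega a_i}\Big)^{\ell_i/m}
\leq1+\frac9{m\omega}\sum_i\frac{\ell_i}{a_i}\leq1+\frac{9T}{m\omega}.\qedhere
\]
\end{proof}

We now prove the proposition, with $5\eta$ in place of $\eta$ and $\eta<1/5$. The constants will depend only on $d$, $E$, $\eta$, a lower bound for $q_1$, and upper bounds for
\begin{equation}\label{eq:uniform}
B_2\quad\text{and}\quad\sum_{k\geq1}(k+1)^d(1-\eta)^kB_k/M_k .
\end{equation}
``For large $n$'' will mean that $n$ and $h_n$ exceed such a constant. Write $t=ru$, with $r\geq0$ and $\|u\|=1$.

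\medskip\noindent\emph{Step 1: low frequencies.} Let
\[
A_n(s)=\frac1n\sum_{\ell=1}^nu^\top Y_\ell^{(1)}e^{isu^\top Y_\ell^{(2)}},\qquad
D_n(s)=\frac1n\sum_{\ell=1}^ne^{isu^\top Y_\ell^{(2)}},
\]
so that $\widetilde\Phi_n(su)=\exp(i\int_0^sA_n/D_n)$. By \textbf{(H1)} and the centering of $\varepsilon^{(1)}$, their expectations satisfy
\[
iA(s)=\Phi_{\varepsilon^{(2)}}(su)\frac d{ds}\Phi_X(su),\qquad D(s)=\Phi_{\varepsilon^{(2)}}(su)\Phi_X(su).
\]
Since $\Ebb\|Y\|^2\leq C$, we have $|A|\leq C$, and $Z=\int_0^1(|A_n-A|+|D_n-D|)\,ds$ satisfies $\Ebb Z^2\leq C/n$.

With probability at least $1-C/n$, the empirical mean of the $\|Y_\ell^{(2)}\|$ is within $1$ of its expectation. Then $\widehat\nu\geq\nu_0$ for a constant $\nu_0\in(0,1)$, and $|D|,|D_n|\geq3/4$ on $[0,\widehat\nu]$. On this interval $\Phi_X(su)=\exp(i\int_0^sA/D)$, so that $|\widetilde\Phi_n(su)-\Phi_X(su)|\leq e^{CZ}-1$. By Markov's inequality, with probability at least $1-C/(n\delta_n^2)=1-Ce^{-2\sqrt{\log n}}$,
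\begin{equation}\label{eq:event}
\widehat\nu\geq\nu_0\quad\text{and}\quad\sup_{0\leq s\leq\widehat\nu}|\widetilde\Phi_n(su)-\Phi_X(su)|\leq\delta_n .
\end{equation}
We work on this event.

\medskip\noindent\emph{Step 2: shrinkage.} The sequence $z_j=\Phi_X(jt/(2K_n))$ satisfies (a) and (b), so $\Phi_X(t)\in\Ccal_n(t)$. Projection onto a closed convex set does not increase distances, and $\widehat\Phi_n(t)$ is the projection of $0$. Hence $|\widehat\Phi_n(t)-\Phi_X(t)|\leq|\Phi_X(t)|$.

\medskip\noindent\emph{Step 3: extrapolation.} If $r\leq\nu_0$, the error is at most $2\delta_n$, which is at most $e^{-h_n}$ for large $n$. Suppose that $\nu_0<r\leq(1-5\eta)h_n$. Let $\mu$ be the distribution of $u^\top X$, let $b=\nu_0/3$ and let $\Lambda=\frac r{2K_n}\Zbb$.

By the Carath\'eodory--Toeplitz theorem, a sequence satisfying (a) consists of Fourier coefficients of a probability measure on the circle. Apply this to a sequence that realizes $\widehat\Phi_n(t)$, and rescale. We obtain a probability measure $\mu'$ on $\Rbb$ with
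\[
\Fcal[\mu'](r)=\widehat\Phi_n(t),\qquad|\Fcal[\mu']-\Fcal[\mu]|\leq2\delta_n\quad\text{on }\Lambda\cap[-3b,3b].
\]

Consider the sequence $\bar q_k=q_{2k}/(1-\eta)$, with associated functions $\bar N,\bar T,\bar V$. We have $(q_2q_4\cdots q_{2k})^2\geq M_{2k}$, and \eqref{eq:moments} gives $\Ebb(u^\top X)^{2k}\leq(2k+1)^dB_{2k}$. Thus
\begin{equation}\label{eq:weight}
\int e^{2\bar V}d\mu\leq1+\sum_{k\geq1}(2k+1)^d(1-\eta)^{2k}B_{2k}/M_{2k}\leq C .
\end{equation}
The terms of the sum defining $N$ are nonincreasing in $k$ and at most $1$. Hence $\bar N\leq N$ and $\bar N(x/(1-\eta))\geq\frac12(N(x)-1_{x>q_1})$. Let $m=(1-2\eta)m_n/2$. By \eqref{eq:NT} and the concavity of $T$, for large $n$,
\[
h_n\geq\bar T(m)\geq\frac{1-\eta}2\Big(T(2m)-\frac1{q_1}\Big)\geq\frac{1-4\eta}2\,h_n .
\]
In particular $r/2\leq(1-\eta)\bar T(m)$.

For large $n$, we have $m\leq\log n$, and the spacing of $\Lambda$ is at most $(\log n)^{-2}$. We can therefore choose $\omega\in\Lambda\cap[b/(2m),b/m]$. We can also choose points $0=t_0<\dots<t_L=r/2$ of $\Lambda$ with gaps at most $b$ and $L\leq Ch_n$. Lemma~\ref{lem:approx}, applied to $\bar q$, gives $p_1,\dots,p_L$ with frequencies in $\Lambda\cap[-b,b]$. By \eqref{eq:weight}, they satisfy $\|p_k-e_{t_k}\|_{L_2(\mu)}\leq Ce^{-ch_n}$. Moreover, for large $n$,
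\[
\|p_k\|_A\leq(1+18h_n/b)^m\leq h_n^{(1+\eta)m}\leq n^{(1-\eta)/4}.
\]
Since $h_n\leq\log n/(2q_1\log h_n)$, we have $\sqrt{2\delta_n}\,n^{(1-\eta)/4}\leq e^{-h_n}$ for large $n$. Lemma~\ref{lem:transfer} with $\delta=2\delta_n$ now yields
\[
|\widehat\Phi_n(t)-\Phi_X(t)|=|\Fcal[\mu'](r)-\Fcal[\mu](r)|\leq Ch_ne^{-ch_n}.
\]
Decreasing $c$ absorbs the factor $h_n$. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:adapt}}\label{proof:upper}

For large $n$ we have $h_n\leq\log n$, and $|\widehat\Phi_n-\Phi_X|\leq2$ always holds. Plancherel's identity, Fubini's theorem and Proposition~\ref{prop:char} give
\[
(2\pi)^d\,\Ebb\|\widehat f_n-f\|_2^2\leq\int_{\|t\|>(1-\eta)h_n}|\Phi_X|^2
+Ch_n^de^{-2ch_n}+C(\log n)^de^{-2\sqrt{\log n}} .
\]
This proves Theorem~\ref{thm:upper}. Its remainder terms are $o(h_n^{-2\beta})$ for every $\beta>0$.

Let $I_{\beta,R}$ denote the integral $I_\beta$ restricted to $\|t\|\leq R$, and let $c^*(R)=\inf_{\Mcal(B)}I_{\beta,R}$. This is a nondecreasing function of $R$, bounded by $c_\beta^*$. We claim that it tends to $c_\beta^*$. For integers $R$, choose $\mu_R\in\Mcal(B)$ with $I_{\beta,R}(\mu_R)\leq c^*(R)+1/R$. All even moments are bounded on $\Mcal(B)$, so a subsequence converges weakly, together with its moments, to some $\mu\in\Mcal(B)$. For each fixed $R'$, dominated convergence gives $I_{\beta,R'}(\mu)\leq\lim_Rc^*(R)$. Letting $R'\to\infty$ proves the claim.

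For $\Pbb_X\in\Psi(B,\beta,c_\beta)$ we have
\[
\int_{\|t\|>R}|\Phi_X|^2\leq R^{-2\beta}\big(c_\beta-c^*(R)\big).
\]
Take $R=(1-\eta)h_n$, let $n\to\infty$ and then $\eta\to0$. This proves the first part of Theorem~\ref{thm:adapt}.

For the classes \eqref{eq:source}, we have $q_1\geq S/e$, and the quantities \eqref{eq:uniform} are bounded uniformly in $\rho\geq1$. Also $q_k\leq Sk$, so $h_n\to\infty$ uniformly in $\rho$. The constants of Theorem~\ref{thm:upper} are therefore uniform, and the maximum risk is at most $Ch_n^{-2\beta}$. Since $h_n\leq\log n$, we have $m_n\geq\log n/(2\log\log n)$. Finally \eqref{eq:carlemansum} gives $h_n\geq\frac2{\pi S}\lfloor m_n\rfloor^{1/\rho}$, which proves the second part. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

As in \cite{Mei07,CGL24}, we use two hypotheses and a noise with compactly supported characteristic function. The perturbation must have many vanishing moments, respect the tail bounds, and oscillate as slowly as possible. We obtain it from an outer function, in the manner of the Bernstein--Szeg\H{o} theory of weighted polynomials.

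\begin{lemma}\label{lem:outer}
Let $q$ be a nondecreasing positive sequence, let $m\geq1$ be an integer, and let $a\geq q_1$ be such that $\tau=(m+1)/a+J(a)$ is finite. There is a real function $g$ supported in $[-a,a]$ such that
\begin{enumerate}
\item[(i)] $|g|\leq e^{-V}$, and $\int x^jg(x)\,dx=0$ for $0\leq j<m$;
\item[(ii)] on $[-q_1/4,q_1/4]$, $g=\sin\varphi$, where $\varphi$ is smooth, $\varphi'(0)=-\tau$ and $|\varphi''|\leq C\tau/q_1$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:T}(iii), $\alpha\mapsto V(a\cos\alpha)$ is integrable. The outer function
\[
H(w)=\exp\Big(-\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\alpha}+w}{e^{i\alpha}-w}\,V(a\cos\alpha)\,d\alpha\Big),\qquad|w|<1,
\]
is bounded by $1$ and has real Taylor coefficients. Its boundary values satisfy $|H(e^{i\theta})|=e^{-V(a\cos\theta)}$ almost everywhere. Define
\[
g(a\cos\theta)=\operatorname{Im}\big(e^{i(m+1)\theta}H(e^{i\theta})\big),\qquad0<\theta<\pi,
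\]
with $g=0$ on the exceptional null set. The right side is a sine series with frequencies at least $m+1$, while $\cos^j\theta\sin\theta$ is a sine polynomial of degree $j+1$. This gives (i).

Let $x=a\cos\theta\in(-q_1,q_1)$. Then $V(a\cos\alpha)$ vanishes for $\alpha$ near $\pm\theta$. So $H$ is analytic at $e^{i\theta}$, with modulus $1$ and argument $\frac1{2\pi}\int_{-\pi}^\pi\cot(\frac{\alpha-\theta}2)V(a\cos\alpha)\,d\alpha$. Averaging over the symmetries $\alpha\mapsto-\alpha$ and $\alpha\mapsto\pi-\alpha$ replaces the cotangent by $\sin\theta\cos\theta/(\cos^2\theta-\cos^2\alpha)$. Hence $g(x)=\sin\varphi(x)$, with
\[
\varphi(x)=(m+1)\arccos\frac xa-\frac2\pi\,x\sqrt{a^2-x^2}\int_0^{\pi/2}\frac{V(a\cos\alpha)}{a^2\cos^2\alpha-x^2}\,d\alpha .
\]
Lemma~\ref{lem:T}(iii) gives $\varphi'(0)=-\tau$. The integrand vanishes unless $a\cos\alpha>q_1$. Thus $\varphi$ is analytic on the complex disc $|x|\leq q_1/2$, and $|\varphi(x)-\varphi(0)|\leq2\tau|x|$ there. Cauchy's estimate gives the bound on $\varphi''$.
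\end{proof}

\noindent\emph{Step 1: the noise.} Write $\sinc x=\sin(x)/x$. Under $\Qbb_0$, let the $2d$ coordinates of $\varepsilon$ be independent, with density $f_\varepsilon(x)$ proportional to $\int_{-\pi}^\pi\sinc^4(x/\sigma+y)\,dy$. This density is even, and it is bounded above and below by positive multiples of $(1+x^2)^{-2}$. Its Fourier transform is $C^2$ and supported in $[-4/\sigma,4/\sigma]$. For small $\sigma\in(0,1)$, $\Qbb_0$ satisfies the conditions of the theorem. Put $R_0=8/\sigma$.

\medskip\noindent\emph{Step 2: a base density and an envelope.} Fix $\eta\in(0,1/2)$ with $2\eta<c_\beta-c_\beta^*$. Replacing $X$ by $\lambda X$, $0<\lambda<1$, multiplies $I_\beta$ by at most $\lambda^{-d-2\beta}$. Hence there are $\lambda<1$ and a density $f_*\in\Mcal((\lambda B_k)_k)$ with $I_\beta(f_*)\leq c_\beta^*+\eta$.

Consider the sequence $q^\circ=(q_1,q_1,q_1,q_2,q_3,\dots)/(1+\eta)$, with associated functions $V^\circ,T^\circ,J^\circ,a^\circ$. From the definitions,
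\begin{equation}\label{eq:circ}
w_0(x):=e^{-V^\circ(x)}=\min\{1,(q_1^\circ/x)^2\}\,e^{-V((1+\eta)x)},\qquad
T\leq T^\circ\leq(1+\eta)\Big(T+\frac2{q_1}\Big).
\end{equation}
Let $\kappa=\eta q_1^\circ/(2d+4)$, and let $v$ be a smooth probability density supported in $[-\kappa,\kappa]$. Put $w_1(x)=w_0((|x|-2\kappa)_+)$ and $W(x)=(w_1*v)(x_1)\prod_{i=2}^dv(x_i)$. Then $W$ is integrable, $I_\beta(W)<\infty$, and
\begin{equation}\label{eq:envelope}
W(x)\geq\sup_{|y|\leq\kappa}w_0(x_1+y)\prod_{i=2}^dv(x_i),\qquad
\int\|x\|_1^kW(x)\,dx\leq CB_k\quad(k\geq1).
\end{equation}
To check the second bound, note that the integral is at most $\int_\Rbb(|x|+d\kappa)^kw_1(x)\,dx$. With $z=(|x|-2\kappa)_+$, we have
\[
|x|+d\kappa\leq(1+\eta/2)\max\{z,q_1^\circ\},\qquad
\max\{z,q_1^\circ\}^k\,e^{-V((1+\eta)z)}\leq(1+\eta)^{-k}M_k .
\]
The remaining factor $\min\{1,(q_1^\circ/z)^2\}$ is integrable in $x$, and \textbf{(H3)} gives the bound.

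Suppose that $\Delta$ is a real function with $\int\Delta=0$ and $|\Delta|\leq C_0W$. For $\alpha>0$, put
\begin{equation}\label{eq:fpm}
f_\pm=(1-\alpha C_0\|W\|_1)f_*+\alpha C_0W\pm\alpha\Delta .
\end{equation}
When $\alpha C_0$ is small enough, $f_\pm$ are probability densities with $f_\pm\geq f_*/2$. They also belong to $\Mcal(B)$. Indeed $\frac{|j|!}{j!}|x^j|\leq\|x\|_1^{|j|}$, so the left side of \eqref{eq:moments} is at most $(\lambda+2\alpha C_0C)B_{|j|}$.

Let $p_\pm$ be the corresponding densities of $Y$. For $t=(t^{(1)},t^{(2)})\in\Rbb^{2d}$,
\begin{equation}\label{eq:diff}
\Fcal[p_+-p_-](t)=2\alpha\,\Fcal[\Delta](t^{(1)}+t^{(2)})\prod_{l=1}^{2d}\Fcal[f_\varepsilon](t_l).
\end{equation}

\medskip\noindent\emph{Step 3: proof of (ii).} Suppose that $R=\sum_k1/q_k^\circ$ is finite. We use the classical product $g_0(x)=\prod_k\sinc(x/q_k^\circ)$. It satisfies $|g_0|\leq w_0$, and it is the characteristic function of a distribution on $[-R,R]$. So $\Fcal[g_0]$ is supported in $[-R,R]$. Let
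\[
\Delta(x)=g_0(x_1)\cos((R+R_0+1)x_1)\prod_{i=2}^dv(x_i).
\]
Then $\Delta\neq0$, $|\Delta|\leq W$, $I_\beta(\Delta)<\infty$, and $\Fcal[\Delta](s)=0$ whenever $|s_1|\leq R_0$. For small $\alpha$, the densities \eqref{eq:fpm} belong to $\Psi(B,\beta,c_\beta)$, and $p_+=p_-$ by \eqref{eq:diff}. They are distinct and have the same mean, so they are not translates of each other.

\medskip\noindent\emph{Step 4: the perturbation for (i).} Assume \textbf{(H4)}, and put
\[
m=\lceil(1+\eta)m_n\rceil,\qquad
a=\min\Big\{a^\circ(m+1),\frac{m+1}{\eta h_n}\Big\},\qquad
\tau=\frac{m+1}a+J^\circ(a).
\]
We have $a\geq q_1^\circ$, since $m\geq q_1h_n$. By Lemma~\ref{lem:T}(i) and the monotonicity of $J^\circ$, $T^\circ(m+1)\leq\tau\leq T^\circ(m+1)+\eta h_n$. With \eqref{eq:circ} and the concavity of $T$, this gives, for large $n$,
\begin{equation}\label{eq:tau}
h_n\leq\tau\leq(1+4\eta)h_n .
\end{equation}
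Let $g$ and $\varphi$ be given by Lemma~\ref{lem:outer} for $(q^\circ,m,a)$. There is $x_0\in(0,q_1^\circ/8]$, independent of $n$, such that $|\varphi'+\tau|\leq\eta\tau$ on $[-x_0,x_0]$.

We remove the high frequencies of $g$ by a convolution. Choose $\zeta>0$ with
\[
\zeta\|w_0\|_2^2\leq\big((1+3\eta)^{2\beta}-(1+2\eta)^{2\beta}\big)x_0/5 .
\]
Compactly supported smooth functions are dense in the Schwartz space. So there is an even real $\psi\in C_c^\infty(\Rbb)$, independent of $n$, with
\[
\Fcal[\psi](s)\geq\tfrac12\quad\text{for }|s|\leq1+\eta,\qquad
|s|^{2\beta}\Fcal[\psi](s)^2\leq\zeta\quad\text{for }|s|\geq1+2\eta .
\]
Put $\tilde g(x)=\int g(x-y/\tau)\psi(y)\,dy$. Since $\varphi''=O(\tau)$, Taylor's formula gives, uniformly on $[-x_0,x_0]$,
\[
\tilde g(x)=\Fcal[\psi](\varphi'(x)/\tau)\sin\varphi(x)+O(1/\tau).
\]
An integration by parts gives $\int_{-x_0}^{x_0}\sin^2\varphi=x_0+O(1/\tau)$. Thus $\|\tilde g\|_2^2\geq x_0/5$ for large $n$. Since $\Fcal[\tilde g](s)=\Fcal[g](s)\Fcal[\psi](s/\tau)$, splitting the next integral at $|s|=(1+2\eta)\tau$ yields
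\begin{equation}\label{eq:freq}
\frac1{2\pi}\int|s|^{2\beta}|\Fcal[\tilde g](s)|^2ds
\leq((1+2\eta)\tau)^{2\beta}\|\tilde g\|_2^2+\zeta\tau^{2\beta}\|w_0\|_2^2
\leq((1+3\eta)\tau)^{2\beta}\|\tilde g\|_2^2 .
\end{equation}

Let $\Delta_n(x)=\tilde g(x_1)\prod_{i=2}^dv(x_i)$. Then $\int\Delta_n=0$, and \eqref{eq:envelope} gives $|\Delta_n|\leq\|\psi\|_1W$ for large $n$. Define $\alpha_n>0$ by
\begin{equation}\label{eq:alpha}
\|\alpha_n\Delta_n\|_2^2=\frac{c_\beta-c_\beta^*-2\eta}{(2\pi)^d((1+3\eta)\tau)^{2\beta}} .
\end{equation}
As $\|\Delta_n\|_2$ is bounded below, $\alpha_n\to0$. Let $f_\pm$ be given by \eqref{eq:fpm} with $\alpha_n$, $\Delta_n$ and $C_0=\|\psi\|_1$. For large $n$ they are densities in $\Mcal(B)$.

To bound their Sobolev norms, write $t=(t_1,t')\in\Rbb\times\Rbb^{d-1}$. For every $\xi>0$ we have $(1+\|t\|^2)^\beta\leq(1+\xi)|t_1|^{2\beta}+C_\xi(1+\|t'\|^2)^\beta$. The second term contributes $O(\|\alpha_n\Delta_n\|_2^2)=o(1)$ to $I_\beta(\alpha_n\Delta_n)$. So \eqref{eq:freq} and \eqref{eq:alpha} give
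\[
\limsup_{n\to\infty}I_\beta(\alpha_n\Delta_n)\leq c_\beta-c_\beta^*-2\eta .
\]
The sequence $\alpha_n\Delta_n$ is bounded in the Hilbert space with squared norm $I_\beta$, and it tends to $0$ in $L_2$. It therefore tends weakly to $0$ in that space. The other terms of \eqref{eq:fpm} converge strongly to $f_*$. Consequently $\limsup_nI_\beta(f_\pm)\leq c_\beta-\eta$, and $f_\pm\in\Psi(B,\beta,c_\beta)$ for large $n$.

\medskip\noindent\emph{Step 5: the two hypotheses cannot be distinguished.} Since $f_-\geq f_*/2$, we have $p_-(y)\geq c\prod_{l=1}^{2d}(1+y_l^2)^{-2}$. By Plancherel's identity and \eqref{eq:diff},
\[
\chi^2:=\int\frac{(p_+-p_-)^2}{p_-}
\leq C\Big\|\prod_{l=1}^{2d}(1-\partial_l^2)\,\Fcal[p_+-p_-]\Big\|_2^2
\leq C\max_{0\leq j\leq4}\ \sup_{|s|\leq R_0}|\Fcal[g]^{(j)}(s)|^2 .
\]
Here we used that $\Fcal[f_\varepsilon]$ is $C^2$ with compact support, and that the derivatives of $\Fcal[v]$ and $\Fcal[\psi](\cdot/\tau)$ are bounded uniformly in $n$.

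The function $\Fcal[g]$ vanishes to order $m$ at the origin, and its $m$th derivative is bounded by $a^m\|w_0\|_1$. For $j\leq4$ and $|s|\leq R_0$, Taylor's formula and the bound $a\leq(m+1)/(\eta h_n)$ give
\[
|\Fcal[g]^{(j)}(s)|\leq\frac{C(aR_0)^m}{(m-j)!}\leq Cm^4\Big(\frac C{h_n}\Big)^m\leq n^{-(1+\eta)/2+o(1)},
\]
because $h_n^m\geq n^{(1+\eta)/2}$ and $m=o(\log n)$. Thus $n\chi^2\to0$. The Kullback--Leibler divergence between the two distributions of the sample is at most $n\chi^2$, so $\int\min\{p_+^{\otimes n},p_-^{\otimes n}\}\to1$ by Pinsker's inequality.

For any estimator, $\|\widehat f-f_+\|_2^2+\|\widehat f-f_-\|_2^2\geq2\|\alpha_n\Delta_n\|_2^2$. Its maximum risk is therefore at least $(1-o(1))\|\alpha_n\Delta_n\|_2^2$. By \eqref{eq:tau} and \eqref{eq:alpha}, the limit inferior in (i) is at least
\[
\frac{c_\beta-c_\beta^*-2\eta}{(2\pi)^d\big((1+3\eta)(1+4\eta)\big)^{2\beta}} .
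\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:examples}}\label{proof:cor}

The equivalent of the risk follows from Theorems~\ref{thm:adapt} and~\ref{thm:lower}. If $q$ is constant, then $T(m)=m/q_1$. In the other examples, the counting function $U(x)=\#\{k:q_k<x\}$ is regularly varying, with index $\alpha=\rho/(\rho-1)$ in (i) and $\alpha=1$ in (ii) and (iii). By dominated convergence,
\[
N(b)=\frac2\pi\int_0^{\pi/2}U(b\sin\theta)\,d\theta\sim\gamma(\alpha)^\alpha\,U(b)\sim U(\gamma(\alpha)b).
\]
Hence $a(k)\sim q_k/\gamma(\alpha)$, and Lemma~\ref{lem:T}(i) gives $T(m)\sim\gamma(\alpha)\sum_{k\leq m}1/q_k$.

In case (i), including $\rho=1$, we obtain $T(m)\sim\gamma(\alpha)\rho(em)^{1/\rho}/S$. The equation $2m_n\log T(m_n)=\log n$ then gives $m_n\sim\rho\log n/(2\log\log n)$, and the formula for $h_n=T(m_n)$ follows. Since $\gamma(1)=2/\pi$, we have $T(m)\sim\frac2{\pi\sigma}\log m$ in case (ii) and $T(m)\sim\frac2{\pi\sigma}\log\log m$ in case (iii). In both cases $\log m_n\sim\log\log n$, which gives the stated equivalents. \qed

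\begin{thebibliography}{BDM19}

\bibitem[BDM19]{BDM19} D.~Batenkov, L.~Demanet and H.~N.~Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35 (2019), 015011.

\bibitem[BK25]{BK25} P.~Bizeul and B.~Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448 (2025).

\bibitem[BS11]{BS11} A.~Borichev and M.~Sodin. Weighted exponential approximation and non-classical orthogonal spectral measures. \emph{Adv. Math.} 226 (2011). arXiv:1004.1795.

\bibitem[BT08]{BT08} C.~Butucea and A.~B.~Tsybakov. Sharp optimality in density deconvolution with dominating bias, I and II. \emph{Theory Probab. Appl.} 52 (2008). arXiv:math/0409471.

\bibitem[BR99]{BR99} V.~S.~Buyarov and E.~A.~Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.} 190 (1999), 791--802.

\bibitem[CGL24]{CGL24} J.~Capitao-Miniconi, \'E.~Gassiat and L.~Leh\'ericy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014 (2024).

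\bibitem[CK15]{CK15} F.~Comte and J.~Kappus. Density deconvolution from repeated measurements without symmetry assumption on the errors. \emph{J. Multivariate Anal.} 140 (2015), 31--46.

\bibitem[Don95]{Don95} D.~L.~Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41 (1995), 613--627.

\bibitem[Efr97]{Efr97} S.~Efromovich. Density estimation for the case of supersmooth measurement error. \emph{J. Amer. Statist. Assoc.} 92 (1997), 526--535.

\bibitem[EW12]{EW12} K.~Evdokimov and H.~White. Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28 (2012), 925--932.

\bibitem[Gan08]{Gan08} M.~I.~Ganzburg. Limit theorems of polynomial approximation with exponential weights. \emph{Mem. Amer. Math. Soc.} 192 (2008).

\bibitem[GLL22]{GLL22} \'E.~Gassiat, S.~Le~Corff and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50 (2022), 303--323. arXiv:2006.14226.

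\bibitem[KW25]{KW25} F.~Koehler and B.~Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371 (2025).

\bibitem[Koo88]{Koo88} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem[Kot67]{Kot67} I.~Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20 (1967), 69--76.

\bibitem[LV98]{LV98} T.~Li and Q.~Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65 (1998), 139--165.

\bibitem[Luo26]{Luo26} Y.~Luo. A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642 (2026).

\bibitem[Mei07]{Mei07} A.~Meister. Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16 (2007), 63--76.

\bibitem[MP15]{MP15} M.~Mitkovski and A.~Poltoratski. On the determinacy problem for measures. \emph{Invent. Math.} 202 (2015). arXiv:1406.0025.

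\bibitem[Pet82]{Pet82} L.~C.~Petersen. On the relation between the multidimensional moment problem and the one-dimensional moment problem. \emph{Math. Scand.} 51 (1982), 361--366.

\bibitem[ST97]{ST97} E.~B.~Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem[WY20]{WY20} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

\end{thebibliography}
\end{document}
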